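# Momentum and the Price of Agreement in Multi-Agent Optimization with Different Constraint Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider agents that minimize the average of $L$-Lipschitz convex functions over a time-varying, doubly stochastic network. Their private convex constraint sets lie in a ball of radius $R$ and have a common interior point. Each agent evaluates one subgradient per round, at its current estimate. We determine how fast these estimates can agree before agreement slows down optimization. A single-loop distributed heavy-ball algorithm attains last-iterate error $(12+o(1))LR/\sqrt k$, whose leading term is independent of the network and of the sets, with disagreement $\mathcal O(k^{-3/2})$. For dimension-free guarantees the exponent $3/2$ is optimal: if information needs $\tau$ rounds to cross the network, worst-case disagreement $o(k^{-3/2})$ forces worst-case error of order at least $LR\sqrt{\tau/k}$. For a fixed number of agents, a known interior ball of fixed radius, and sufficiently infrequent communication, the transition is abrupt. With $K$ exchanges, the attainable error drops from order $1/\sqrt K$ to $\mathcal O(\ln K/K)$ when the permitted disagreement passes $K^{-3/2}$ by a logarithmic factor.**

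***Index Terms*— Distributed optimization, multi-agent networks, heavy-ball momentum, consensus rate, lower bounds.**

## I. Introduction

Distributed subgradient algorithms have two tasks: the agents' estimates must approach the optimal value, and they must approach each other [2], [3]. Most analyses treat disagreement as a perturbation of a centralized method. This suggests that tighter agreement always helps, and it motivates mechanisms such as subgradient averaging [4] and tracking.

Zhou, Ma, Zou and Margellos [1] combined tracking with heavy-ball momentum for non-smooth problems with different constraint sets over time-varying networks. For a small constant momentum parameter, they proved that both the objective error and the disagreement of running averages are $\mathcal O(\ln k/\sqrt k)$, with network-dependent constants. These are also the rates known without momentum [4]. Their work thus leaves two questions: which of the two rates can momentum substantially improve, and are the two in conflict?

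Much is known about the objective error alone. The standard method need not be asymptotically network independent under the step-size $1/\sqrt k$ [5]. Primal-dual methods with inner loops separate the number of subgradients from the mixing time, on fixed networks [6], [7] and, without constraints, on time-varying ones [8]. Their guarantees concern averaged outputs. Guarantees for the points at which subgradients are evaluated come from momentum [9]–[11], with a distributed version in [12], or from horizon-dependent step-sizes, studied in [13] for a common set and a fixed network. For smooth stochastic problems, [14] uses slowly moving query points to reduce disagreement. Table I compares the closest non-smooth results.

TABLE I: Guarantees for non-smooth distributed methods.

| | Different sets | Time-varying | Last iterate | Network-free leading term |
|---|---|---|---|---|
| [1], [4] | ✓ | ✓ | × | × |
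| [6] | × | × | × | ✓ |
| [7] | ✓ | × | × | ✓ |
| [8] | × | ✓ | × | ✓ |
| [13] | × | × | ✓ | × |
| Algorithm 1 | ✓ | ✓ | ✓ | ✓ |

To the best of our knowledge, the amount of disagreement that fast optimization requires has not been determined. As in [1], we let each agent evaluate subgradients at its own estimate, as it must when that estimate is an implemented decision. The contributions are as follows.

1) We propose a heavy-ball algorithm with one subgradient, one projection and one exchange per round. Its error has a network-independent leading term of order $1/\sqrt k$, while disagreement and infeasibility decay as $k^{-3/2}$. A version that uses no information about the network or the interior point loses only logarithmic factors, none of them in the leading term of the error.
2) We show that some disagreement is necessary. In high dimension, any algorithm that keeps the estimates within a small multiple of $(\tau/k)^{3/2}$ loses a factor $\sqrt\tau$ in accuracy, where $\tau$ is the delay of the network. This holds even with randomization and unlimited messages.
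3) We show that this tolerance is sharp up to one logarithm when the number of agents is fixed, an interior ball is known, and messages can be relayed to all agents in $\tau$ rounds.

Section II states the problem, and Section III presents the algorithm. Section IV contains the main results and their proofs. Section V applies them to two networks, and Section VI concludes the paper.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathcal P_{\mathcal X}$ is the projection on $\mathcal X$. Bold letters denote stacked vectors $\mathbf a=(a_1,\dots,a_N)$, with
$$\langle\mathbf a,\mathbf a'\rangle=\frac1N\sum_i a_i^\top a_i',\qquad |\mathbf a|^2=\langle \mathbf a,\mathbf a\rangle .$$
A point $y\in\mathbb R^n$ is identified with $(y,\dots,y)$. We write $J\mathbf a=\frac1N\sum_i a_i$ and $\Pi=I-J$.

## II. Constrained Optimization

### A. Problem Set-Up

Agents $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, solve the following problem.

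*Problem 1:*
$$\min_x\ f(x)=\frac1N\sum_{i\in\mathcal N}f_i(x)\quad\text{subject to}\quad x\in\mathcal X=\bigcap_{i\in\mathcal N}\mathcal X_i .$$

*Assumption 2.1:*

(i) Each $\mathcal X_i$ is a closed convex subset of $\mathcal B=\{x\in\mathbb R^n:\|x\|\le R\}$, and $\mathcal X$ contains a ball with centre $\bar x$ and radius $\rho>0$.

(ii) Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and its subgradients on $\mathcal B$ have norm at most $L$.

Let $x^*$ be a minimizer, and put
$$f^*=f(x^*),\qquad F(\mathbf x)=\frac1N\sum_if_i(x_i),\qquad \kappa=\frac{2\sqrt N R}{\rho}.$$

### B. The Heavy-Ball Method

We use heavy-ball momentum in its averaged form [9]–[11]. Subgradients are evaluated at $x(k)$ but applied to an auxiliary point $z(k)$, and
$$x(k+1)=\frac{kx(k)+2z(k+1)}{k+2}.\tag{1}$$
Equivalently,
$$x(k+1)=x(k)+\frac{k-1}{k+2}\big(x(k)-x(k-1)\big)+\frac{2}{k+2}\big(z(k+1)-z(k)\big).$$
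The momentum parameter tends to one. A step of size $k^{-1/2}$ in $z$ changes the velocity of $x$ by only $\mathcal O(k^{-3/2})$.

## III. Distributed Heavy-Ball Algorithm

### A. Distributed Computation Framework

The links in round $k$ form an undirected graph with a non-negative weight matrix $A(k)$. For $i\ne j$, $A_{ij}(k)>0$ exactly when $i$ and $j$ are linked.

*Assumption 3.1:* Each $A(k)$ is doubly stochastic, and its diagonal and non-zero entries are at least $\eta>0$. The links used infinitely often form a connected graph, and each of them occurs in every window of $T$ rounds.

Products of these matrices converge to $J$ geometrically, uniformly in the starting time [2, Prop. 1]. Hence there is $\chi\ge1$ such that, for all $k$ and $\mathbf a$,
$$|\mathbf a|_k^2:=\sum_{l\ge0}|\Pi A(k+l-1)\cdots A(k)\mathbf a|^2\le\chi|\Pi\mathbf a|^2.\tag{2}$$
The term $l=0$ is $|\Pi\mathbf a|^2$. The number $\chi$ is an upper bound on a mixing time.

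We consider the following class of algorithms. In round $k$, agent $i$ chooses an estimate $x_i(k)\in\mathcal X_i$ using information from earlier rounds. It then observes $f_i(x_i(k))$ and one subgradient at that point, and exchanges messages with its neighbours. There is no other access to $f_i$. Memory, computation, message size and shared randomness are unrestricted. The *error* and the *disagreement* are
$$E(k)=\max_i|f(x_i(k))-f^*|,\qquad \Delta(k)=\max_{i,j}\|x_i(k)-x_j(k)\|.$$
It is essential that $\Delta$ is measured where subgradients are evaluated, since separate outputs could be made to agree by relaying them.

*Definition 3.1:* Divide time into consecutive blocks of $\tau$ rounds. The network has *delay* $\tau$ if there are a set $\mathcal A$ of at least $N/3$ agents and an agent $i_0\notin\mathcal A$ such that no observation made by $\mathcal A$ can influence an estimate of $i_0$ in the same block. It has *flooding time* $\tau$ if, in any $\tau$ consecutive rounds, every agent can relay a message to all the others.

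### B. Proposed Algorithm

Given $k_0\ge3$ and a coupling gain $\gamma(k)$, set
$$\alpha(k)=\frac{R}{L\sqrt{k+k_0}},\qquad b(k)=\frac{\gamma(k)^2}{24}.$$

**Algorithm 1** Distributed heavy-ball algorithm with disagreement feedback.

1: **Initialization** $x_i(1)=z_i(1)=v_i(1)=w_i(1)\in\mathcal X_i$.

For $k=1,2,\dots$, each agent $i$ computes

2: $g_i(k)\in\partial f_i(x_i(k))$ and $d_i(k)=z_i(k)-w_i(k)$;

3: $z_i(k+1)=\mathcal P_{\mathcal X_i}\big[z_i(k)-\alpha(k)g_i(k)-\gamma(k)d_i(k)-\frac{kb(k)}2\big(x_i(k)-v_i(k)\big)\big]$;

4: $w_i(k+1)=\sum_jA_{ij}(k)\big(w_j(k)+\gamma(k)d_j(k)\big)$;

5: $x_i(k+1)=\frac1{k+2}\big(kx_i(k)+2z_i(k+1)\big)$;

6: $v_i(k+1)=\frac1{k+2}\big(k\sum_jA_{ij}(k)v_j(k)+2z_i(k+1)\big)$.

Each agent transmits two vectors per round. By induction, $x_i,z_i\in\mathcal X_i$, $v_i,w_i\in\mathcal B$ and $J\mathbf v(k)=J\mathbf x(k)$. Thus $v_i$ tracks the average estimate, and the last term in Step 3 feeds back disagreement with a growing gain. The exchange between $z_i$ and $w_i$ damps this feedback.

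### C. Relation to Existing Results

The update in [1] is
$$x_i(k+1)=\mathcal P_{\mathcal X_i}\Big[\sum_jA_{ij}(k)x_j(k)-\alpha(k)s_i(k)+\beta\big(x_i(k)-x_i(k-1)\big)\Big],$$
where $s_i$ tracks the average subgradient. Its disagreement cannot decay faster than its step-size, whatever the constant $\beta$.

To see this, take $N=2$, $A_{ij}=1/2$, $f_i(x)=x$, $\mathcal X_1=[0,1]$ and $\mathcal X_2=[-1,1]$. If the iterates converge to the minimizer $0$, the projection of agent 2 is eventually inactive. Summing its updates gives
$$\sum_{t\le k}\big(x_1(t)-x_2(t)\big)=2\sum_{t\le k}\alpha(t)+\mathcal O(1).$$
For step-sizes of order $k^{-1/2}$, the disagreement is therefore not $o(k^{-1/2})$.

Several ingredients of this paper are known. Step 6 is a form of dynamic average consensus [15], and plays the role of the error feedback in [8]. The use of (1) to reduce disagreement appears in [14]. Slater's condition was used to bound dual iterates in [16], and Lemma 4.1(i) is the interior-point argument used in [3].

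Our lower bound uses the shifted maximum of linear functions from [17]. Its exponent corresponds to the complexity $(R/\delta)^{2/3}$, up to logarithms, of optimization with an oracle that minimizes over balls of radius $\delta$ [18]. The upper bound of [18] does not apply directly here, because no agent can minimize $f$ over a ball.

## IV. Convergence Analysis

### A. Statement of Main Results

Below, $c$ denotes absolute constants, and $C$ denotes constants that depend only on $N,\chi,L,R,\rho$. Neither depends on the dimension.

*Theorem 4.1:* Under Assumptions 2.1 and 3.1, Algorithm 1 satisfies the following for all $k\ge1$.

(i) If $\gamma(k)=1/(4\chi)$ and $k_0=\kappa^2\chi^2$, then
$$E(k)\le\frac{12LR}{\sqrt k}+\frac{c\,\kappa\chi LR}{k},\qquad \Delta(k)\le\frac{C}{k^{3/2}}.$$

(ii) If $\gamma(k)=1/(4\ln(k+2))$ and $k_0=3$, then
$$E(k)\le\frac{12LR}{\sqrt k}+\frac{C\ln(k+2)}{k},\qquad \Delta(k)\le\frac{C\ln^4(k+2)}{k^{3/2}}.$$

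In both cases $\operatorname{dist}(x_i(k),\mathcal X)\le(2R/\rho)\Delta(k)$ for every $i$.

In case (ii), the only parameters the agents need are $L$ and $R$.

*Theorem 4.2:* Let the network have delay $\tau$, let $k=m\tau$ for an integer $m\ge1$, and let $n\ge10^5Nk^5$. For every algorithm in the class of Section III-A, there is an instance satisfying Assumption 2.1, with all $\mathcal X_i=\mathcal B$, on which with probability at least $0.9$
$$\Delta(t)>\frac R{32}\Big(\frac\tau k\Big)^{3/2}\ \text{ for some }t\in(m,k],\qquad\text{or}\qquad E(k)\ge\frac{LR}7\sqrt{\frac\tau k}.$$

Every network has delay $1$, for which the first alternative is empty. Hence the order $LR/\sqrt k$ in Theorem 4.1 is optimal.

For a deterministic algorithm, let $\overline E(k)$ and $\overline\Delta(k)$ be the suprema of $E(k)$ and $\Delta(k)$ over all instances with given $L,R,\rho$, in all dimensions.

*Corollary 4.1:* On a network with delay $\tau$ that satisfies Assumption 3.1, Algorithm 1 with the parameters of Theorem 4.1(i) achieves
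$$\overline\Delta(k)=\mathcal O(k^{-3/2})\quad\text{and}\quad\limsup_{k\to\infty}\sqrt k\,\overline E(k)\le12LR .$$
For every deterministic algorithm in the class of Section III-A,
$$\overline\Delta(k)=o(k^{-3/2})\quad\text{implies}\quad\limsup_{k\to\infty}\sqrt k\,\overline E(k)\ge\frac{\sqrt\tau}{7}LR .$$

The constant $C$ in Theorem 4.1 does not match the factor $\tau^{3/2}$ in Theorem 4.2. A second algorithm closes this gap, up to a logarithm, for fixed $N$.

*Theorem 4.3:* Let Assumption 2.1 hold, and let the network have flooding time $\tau\ge N$. Fix a horizon $k\ge18\tau$ and put $m=\lfloor k/(6\tau)\rfloor$. There is a deterministic algorithm, using $N,L,R,\bar x,\rho,\tau$ and $k$, whose estimates all lie in $\mathcal X$ and satisfy
$$\max_{t\le k}\Delta(t)\le\frac{7\sqrt N R\ln m}{m^{3/2}},\qquad E(k)\le40LR\ln m\,\max\Big\{\frac\kappa m,\sqrt{\frac{2N}{m\tau}}\Big\}.$$

### B. Mathematical Preliminaries

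*Lemma 4.1:* Let Assumption 2.1 hold.

(i) If $u\in\mathcal B$, $\sigma\in[0,1]$ and $\operatorname{dist}(u,\mathcal X_i)\le\sigma\rho$ for all $i$, then $(1-\sigma)u+\sigma\bar x\in\mathcal X$. Consequently, every $u\in\mathcal B$ satisfies $\operatorname{dist}(u,\mathcal X)\le(2R/\rho)\max_i\operatorname{dist}(u,\mathcal X_i)$.

(ii) If $x_i\in\mathcal X_i$ for all $i$, then $\|x_i-\mathcal P_{\mathcal X}[J\mathbf x]\|\le2\kappa|\Pi\mathbf x|$, and
$$F(\mathbf x)\ge f^*-2\kappa L|\Pi\mathbf x|,\tag{3}$$
$$|f(x_i)-f^*|\le\max\{F(\mathbf x)-f^*,0\}+2\kappa L|\Pi\mathbf x|.\tag{4}$$

*Proof:* For $\sigma>0$, write $u=y+r$ with $y\in\mathcal X_i$ and $\|r\|\le\sigma\rho$. Then
$$(1-\sigma)u+\sigma\bar x=(1-\sigma)y+\sigma\big(\bar x+\tfrac{1-\sigma}\sigma r\big)\in\mathcal X_i .$$
This point is within $2R\sigma$ of $u$. The case $\sigma=0$ is trivial, as is the distance bound when some $\operatorname{dist}(u,\mathcal X_i)$ exceeds $\rho$. This proves (i).

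Since $\|x_i-J\mathbf x\|\le\sqrt N|\Pi\mathbf x|$, part (i) gives $\operatorname{dist}(J\mathbf x,\mathcal X)\le\kappa|\Pi\mathbf x|$. Also $\|x_i-x_j\|\le\kappa|\Pi\mathbf x|$. Part (ii) follows from the triangle inequality and Lipschitz continuity. ∎

*Lemma 4.2:* Under (2), for all $\mathbf a,\mathbf r$,
$$|A(k)\mathbf a+\mathbf r|_{k+1}^2\le|\mathbf a|_k^2-\tfrac12|\Pi\mathbf a|^2+3\chi^2|\mathbf r|^2 .$$

*Proof:* By (2), $|A(k)\mathbf a|_{k+1}^2=|\mathbf a|_k^2-|\Pi\mathbf a|^2\le\chi|\Pi\mathbf a|^2$ and $|\mathbf r|_{k+1}^2\le\chi|\mathbf r|^2$. The cross term is thus at most $2\chi|\Pi\mathbf a||\mathbf r|\le\frac12|\Pi\mathbf a|^2+2\chi^2|\mathbf r|^2$. ∎

Lemmas 4.3–4.5 concern Algorithm 1 under the hypotheses of Theorem 4.1. In both cases $\gamma(k)$ is non-increasing and $b(k+1)\ge b(k)/2$. Let $k_1$ be the first index with $\gamma(k)\chi\le1/4$. We omit the argument $k$ when it is clear, and define
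$$\mu_k=\tfrac k{k+1},\quad \mathbf p=\tfrac{k+1}2\Pi\mathbf x,\quad \mathbf q=\tfrac{k+1}2\Pi\mathbf v,$$
$$\boldsymbol\zeta=\Pi\mathbf z(k+1),\quad \mathbf e=\mathbf z(k+1)-\mathbf z+\gamma\mathbf d .$$
Since $J\mathbf x=J\mathbf v$, the feedback term in Step 3 equals $b\mu_k(\mathbf p-\mathbf q)$. Moreover,
$$\mathbf p(k+1)=\mu_k\mathbf p+\boldsymbol\zeta,\qquad \mathbf q(k+1)=\mu_kA(k)\mathbf q+\boldsymbol\zeta,\tag{5}$$
$$\boldsymbol\zeta=\Pi\big(\mathbf w+(1-\gamma)\mathbf d+\mathbf e\big).\tag{6}$$
For $y\in\mathcal X$, put
$$U_k(y)=|\mathbf z-y|^2+|\mathbf w-y|^2+\gamma|\mathbf w|_k^2,\qquad Q_k=b|\mathbf p|^2+\frac b\chi|\mathbf q|_k^2,$$
$$D_k=\frac\gamma4\big(|\Pi\mathbf w|^2+|\mathbf d|^2+|\mathbf e|^2\big)+\frac b{16\chi}|\mathbf q|^2 .$$
Because $x_i,z_i,v_i,w_i\in\mathcal B$, for $k\ge k_1$ we have
$$U_k(y)\le\tfrac{33}4R^2,\qquad Q_k\le\tfrac12(k+1)^2bR^2.\tag{7}$$

*Lemma 4.3:* For $k\ge k_1$ and $y\in\mathcal X$,
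$$U_{k+1}(y)+Q_{k+1}\le U_k(y)+\mu_k^2Q_k-D_k-2\alpha\langle\mathbf g,\mathbf z-y\rangle+3\alpha^2L^2.\tag{8}$$

*Proof:* See the Appendix. ∎

The last term in (8) contains no network constant. This is the source of the network-independent rate.

*Lemma 4.4:* There is $k_2\ge k_1$, equal to $1$ in case (i) and depending only on $\chi$ in case (ii), such that for $k\ge k_2$,
$$(k+1)\alpha\big(F(\mathbf x(k))-f^*\big)+Q_{k+1}\le12R^2,\tag{9}$$
$$|\mathbf p(k)|\le c\Big(\frac R\gamma+\frac{\kappa L\alpha}{\gamma^2}\Big).\tag{10}$$

*Proof:* Let $\Lambda_t=t(t+1)/2$. Step 5 gives $\Lambda_t\mathbf x(t)=\Lambda_{t-1}\mathbf x(t-1)+t\mathbf z(t)$. The subgradient inequality at $\mathbf x(t)$ therefore yields
$$\Lambda_tF(\mathbf x(t))-\Lambda_{t-1}F(\mathbf x(t-1))-tf^*\le t\langle\mathbf g(t),\mathbf z(t)-x^*\rangle.\tag{11}$$

The weights $\omega_t=t/(2\alpha(t))$ increase. They also satisfy $\omega_t\mu_t^2\le\omega_{t-1}$ for $t\ge2$, because
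$$\frac{t+k_0}{t+k_0-1}\le1+\frac1{t+2}\le1+\frac{2(t^2-t-1)}{t^3}\le\Big(\frac{(t+1)^2(t-1)}{t^3}\Big)^2 .$$

Multiply (8), at index $t$ and with $y=x^*$, by $\omega_t$, and sum over $k_1\le t\le k$. By (7) and summation by parts, the $U$ terms contribute at most $\frac{33}4R^2\omega_k$. The $Q$ terms contribute at most $\omega_{k_1}Q_{k_1}-\omega_kQ_{k+1}$. Since $t\alpha(t)$ increases, the step-size terms contribute at most $\frac32L^2k^2\alpha(k)\le3R^2\omega_k$.

For $t<k_1$, bound the right-hand side of (11) by $2LRt$. Summing (11) and dividing by $\omega_k$ bounds the left-hand side of (9) by
$$\tfrac{45}4R^2+\big(\omega_{k_1}Q_{k_1}+LRk_1(k_1-1)\big)/\omega_k .$$
By (7), the second term is at most $\frac34R^2$ for all $k$ if $k_1=1$, and for all sufficiently large $k$ otherwise. This proves (9).

By (5), $|\mathbf p|\le2|\mathbf p(k+1)|+2R$. Together with (9) and (3), this gives
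$$b|\mathbf p|^2\le16Q_{k+1}+R^2\le193R^2+64\kappa L\alpha|\mathbf p| .$$
Solving this quadratic inequality proves (10). ∎

For constant $\gamma$, (10) gives disagreement $\mathcal O(1/k)$ only. The next lemma uses the interior point to show that the dissipation $D_k$ controls the entire Lyapunov function
$$V_k=\min_{y\in\mathcal X}U_k(y)+Q_k .$$

*Lemma 4.5:* For $k\ge k_2$, $V_k\le C\gamma^{-3}(D_k+\alpha^2)$.

*Proof:* Put $\epsilon^2=D_k/\gamma+\alpha^2$. By the definition of $D_k$ and (6), each of $|\Pi\mathbf w|$, $|\mathbf d|$, $|\mathbf e|$, $|\Pi\mathbf z|$, $|\boldsymbol\zeta|$ and $\sqrt b\,|\mathbf q|$ is at most $C\epsilon$. Lemma 4.1(ii) and (2) then give
$$U_k(\mathcal P_{\mathcal X}[J\mathbf z])+\frac b\chi|\mathbf q|_k^2\le C\epsilon^2 .$$

It remains to bound $\mathbf p$. The vector removed by the projection in Step 3 is
$$\boldsymbol\nu=\mathbf r-b\mu_k\mathbf p,\qquad\text{where}\quad\mathbf r=b\mu_k\mathbf q-\alpha\mathbf g-\mathbf e,\quad|\mathbf r|\le C\epsilon .$$
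Each $\nu_i$ is normal to $\mathcal X_i$ at $z_i(k+1)$. Since $\mathcal X_i$ contains the ball of radius $\rho$ about $\bar x$, we have $\rho\|\nu_i\|\le\nu_i^\top(z_i(k+1)-\bar x)$. Averaging and using $J\mathbf p=0$,
$$\frac\rho{\sqrt N}|\boldsymbol\nu|\le\langle\boldsymbol\nu,\mathbf z(k+1)-\bar x\rangle\le2R|\mathbf r|+b|\mathbf p||\boldsymbol\zeta| .$$
By (10), $b|\mathbf p|\le C$, so $|\boldsymbol\nu|\le C\epsilon$. Hence $b|\mathbf p|\le2(|\mathbf r|+|\boldsymbol\nu|)\le C\epsilon$, and $b|\mathbf p|^2\le C\epsilon^2/\gamma^2$. ∎

The last two lemmas serve Theorem 4.3. Let $S\subset\mathcal B$ be compact and convex, let $y\in S$, and let $h=\varphi+\psi$. Here $\varphi$ is convex with subgradients bounded by $L$ on $S$, and $\psi$ is a known affine function plus $\frac\lambda2\|\cdot-y\|^2$, with $\lambda>0$. The first lemma is a standard estimate of dual-averaging type [19].

*Lemma 4.6:* Let $Z\subset S$ be non-empty, closed and convex. From $s$ evaluations of $\varphi$ and a subgradient at points of $Z$, one obtains an affine function $\ell\le\varphi$, the minimizer $u^\circ$ of $\ell+\psi$ over $Z$, and a point $\hat u\in Z$ with
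$$h(\hat u)\le(\ell+\psi)(u^\circ)+\frac{16L^2}{\lambda s}.$$

*Proof:* Let $u_1$ minimize $\psi$ over $Z$. Given $u_t$, let $\ell_t$ be the linearization of $\varphi$ there, and let $u_{t+1}$ minimize $M_t=\sum_{j\le t}j(\ell_j+\psi)$ over $Z$. Put $r_t=\|u_{t+1}-u_t\|$, so that $\ell_t(u_{t+1})\ge\varphi(u_{t+1})-2Lr_t$.

For $t\ge2$, strong convexity of $M_{t-1}$ gives
$$M_t(u_{t+1})-M_{t-1}(u_t)\ge th(u_{t+1})+\tfrac\lambda2\Lambda_{t-1}r_t^2-2Ltr_t\ge th(u_{t+1})-\frac{8L^2}\lambda .$$
The resulting bound also holds for $t=1$, with $M_0=0$, because $r_1\le L/\lambda$. Sum over $t\le s$ and take
$$\ell=\frac1{\Lambda_s}\sum_tt\ell_t,\qquad u^\circ=u_{s+1},\qquad\hat u=\frac1{\Lambda_s}\sum_ttu_{t+1}.$$
Convexity of $h$ completes the proof. ∎

A *probe* with centre $o\in S$ applies Lemma 4.6 to $Z=\{u\in S:\|u-o\|\le\delta\}$. A *walk* starts with $o=y$ and repeats probes. It stops if $\|u^\circ-o\|<\delta$, and otherwise replaces $o$ by $u^\circ$. This is an inexact version of the ball-proximal iteration of [20].

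*Lemma 4.7:* Suppose that $16L^2/(\lambda^2s)\le\varepsilon<\delta^2/8$. Then the walk stops, and its final points satisfy
$$h(\hat u)+\tfrac\lambda2\|u-u^\circ\|^2\le h(u)+\lambda\varepsilon\qquad\text{for all }u\in S.\tag{12}$$
The number of probes is at most $2+(2\|\hat u-y\|^2+4\varepsilon)/\delta^2$.

*Proof:* Let $u^*$ minimize $h$ over $S$. Every probe satisfies
$$(\ell+\psi)(u^*)-(\ell+\psi)(u^\circ)\le h(u^*)-h(\hat u)+\lambda\varepsilon\le\lambda\varepsilon.\tag{13}$$

Consider a probe that does not stop. The ball constraint is strictly feasible at $o\in S$, so it has a multiplier $\lambda'\ge0$, and $u^\circ$ minimizes $\ell+\psi+\frac{\lambda'}2\|\cdot-o\|^2$ over $S$. Strong convexity and (13) give
$$\lambda'\big(\|u^*-o\|^2-\delta^2-\|u^*-u^\circ\|^2\big)\ge\lambda\big(\|u^*-u^\circ\|^2-2\varepsilon\big).$$
Thus either the squared distance from the centre to $u^*$ drops by at least $\delta^2$, or the new centre is within $\sqrt{2\varepsilon}<\delta/2$ of $u^*$.

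In the latter case, $u^*\in Z$ in the next probe. Then (13) and strong convexity give $\|u^\circ-u^*\|\le\sqrt{2\varepsilon}$, so that probe stops. Hence there are at most $2+\|y-u^*\|^2/\delta^2$ probes.

In the final probe the ball constraint is inactive, so $u^\circ$ minimizes $\ell+\psi$ over $S$. This gives (12). In particular $h(\hat u)\le h(u^*)+\lambda\varepsilon$, so $\|\hat u-u^*\|^2\le2\varepsilon$ and $\|y-u^*\|^2\le2\|\hat u-y\|^2+4\varepsilon$. ∎

### C. Proof of Main Results

*1) Proof of Theorem 4.1:* Recall that $|\Pi\mathbf x|=2|\mathbf p|/(k+1)$. For $k\ge k_2$, (4), (9) and (10) give
$$E(k)\le\frac{12LR}{\sqrt k}+\frac{cLR}k\Big(\sqrt{k_0}+\frac\kappa\gamma+\frac{\kappa^2}{\gamma^2\sqrt{k+k_0}}\Big).$$
Substituting the parameters proves both error bounds. In case (ii), the indices $k<k_2$ are covered by enlarging $C$.

For the disagreement, apply (8) with the point $y$ that attains $V_k$. Since $|\mathbf z-y|\le\sqrt{V_k}$,
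$$V_{k+1}\le V_k-D_k+2\alpha L\sqrt{V_k}+3\alpha^2L^2 .$$
Lemma 4.5 gives $D_k\ge2a_kV_k-\alpha^2$ with $a_k=\gamma(k)^3/C\le1/2$. Also $2\alpha L\sqrt{V_k}\le a_kV_k+\alpha^2L^2/a_k$. Therefore, for a constant $C_1$ of the same type as $C$,
$$V_{k+1}\le(1-a_k)V_k+\frac{C_1}{a_kk},\qquad k\ge k_2 .$$

Choose $k_3\ge k_2$ such that $a_k\ge2/k$ for all $k\ge k_3$. Put $W_k=C_2/(a_k^2k)$, where $C_2\ge2C_1$ is large enough that (7) implies $V_{k_3}\le W_{k_3}$. If $k\ge k_3$ and $V_k\le W_k$, then
$$V_{k+1}\le(1-a_k/2)W_k\le(1-1/k)W_k\le W_{k+1},$$
because $a_k$ is non-increasing. By induction, $V_k\le C\gamma^{-6}/k$.

Since $b|\mathbf p|^2\le V_k$, we obtain
$$\Delta(k)\le2\sqrt N|\Pi\mathbf x(k)|\le C\gamma(k)^{-4}k^{-3/2}.$$
The indices $k<k_3$ are again absorbed in $C$. The bound on $\operatorname{dist}(x_i(k),\mathcal X)$ follows from Lemma 4.1(i). ∎

*2) Proof of Theorem 4.2:* Put $\delta=R/(32m^{3/2})$. Let $\xi_1,\dots,\xi_{2m}$ be a uniformly random orthonormal family, and define
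$$\varphi_l(x)=L\max_{1\le j\le l}\big(\xi_j^\top x-4j\delta\big).$$
The subgradient returned is $L\xi_j$ for the smallest maximizing index $j$. Agents in $\mathcal A$ hold $\varphi_{2m}$, and all others hold the zero function.

Let $l(t)=t$ for $t\le m$, and $l(t)=m+\lceil t/\tau\rceil$ for $m<t\le k$. Consider an auxiliary run, with the same random seed, in which the agents in $\mathcal A$ are answered in round $t$ according to $\varphi_{l(t)}$.

Call an estimate $x_i(t)$ of this run *uninformed* if $t\le m$ or $i=i_0$. By causality and Definition 3.1, such an estimate depends only on the seed and on $\xi_1,\dots,\xi_{l(t)-1}$. Given these, each $\xi_j$ with $j\ge l(t)$ is uniform on the unit sphere of a subspace of dimension greater than $n-2m$. Chebyshev's inequality gives
$$\Pr\big(|\xi_j^\top x_i(t)|>\delta/2\big)\le\frac{4R^2}{(n-2m)\delta^2}=\frac{4096m^3}{n-2m}.$$
There are at most $2mNk$ triples $(i,t,j)$. With probability at least $0.9$, therefore,
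$$|\xi_j^\top x_i(t)|\le\delta/2\quad\text{for all uninformed }x_i(t)\text{ and all }j\ge l(t).\tag{14}$$

Suppose that (14) holds, and that the true run has $\Delta(t)\le\delta$ for $m<t\le k$. We show by induction that the two runs coincide. If they coincide before round $t$, their estimates in round $t$ are equal. For $i\in\mathcal A$ and $j\ge l(t)$ we then have $|\xi_j^\top x_i(t)|\le3\delta/2$. This follows directly from (14) if $t\le m$, and by comparison with $x_{i_0}(t)$ otherwise.

Consecutive offsets differ by $4\delta$, so every piece with $j>l(t)$ lies strictly below piece $l(t)$ at $x_i(t)$. The answers in round $t$ thus coincide, which completes the induction.

In particular, $\varphi_{2m}(x_{i_0}(k))\ge-L(\delta/2+8m\delta)$. At the point $-R(2m)^{-1/2}\sum_j\xi_j\in\mathcal B$, the value of $\varphi_{2m}$ is $-L(R/\sqrt{2m}+4\delta)$. Since $\mathcal A$ contains at least $N/3$ agents,
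$$E(k)\ge\frac L3\Big(\frac R{\sqrt{2m}}-8m\delta\Big)=\frac{LR}{3\sqrt m}\Big(\frac1{\sqrt2}-\frac14\Big)\ge\frac{LR}{7\sqrt m}.$$
Averaging over the family $(\xi_j)$ yields a fixed instance on which the claimed alternative has probability at least $0.9$. ∎

*3) Proof of Corollary 4.1:* The first claim follows from Theorem 4.1(i), whose constants are uniform over instances. If $\overline\Delta(t)=o(t^{-3/2})$, then $\sup_{t>m}\overline\Delta(t)\le R/(32m^{3/2})$ for all large $m$. Theorem 4.2 then gives $\overline E(m\tau)\ge LR/(7\sqrt m)$. ∎

*4) Proof of Theorem 4.3:* We apply an accelerated proximal method, in the form used in [21], to a penalized problem, and compute each proximal step by a walk. As in [18], the decisive quantity is the sum of the squared step lengths. Set
$$\theta=\frac{\ln m}m,\quad s=\Big\lfloor\frac\tau N\Big\rfloor,\quad\varepsilon=\frac{\theta^2R^2}m,\quad\delta=7\sqrt{N\varepsilon},\quad\sigma=7\kappa\theta,$$
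$$\lambda_j=(1-\theta)^{j-m}\,\frac{4L}{\theta R}\max\Big\{\kappa,\sqrt{\frac ms}\Big\},\qquad0\le j\le m.$$
If $\sigma>1$, staying at $\bar x$ proves the theorem, so assume $\sigma\le1$.

Let $\Gamma(u)=(1-\sigma)u+\sigma\bar x$ and $\tilde f_i=f_i\circ\Gamma$. These functions satisfy Assumption 2.1. Define $\tilde f$, $\tilde F$, a minimizer $\tilde x\in\mathcal X$ and the optimal value $\tilde f^*$ accordingly. Then $\tilde f^*\le f^*+2\sigma LR$.

*Iteration.* Start from $\mathbf x^0=\mathbf z^0=\bar x$. For $j=1,\dots,m$, put $\mathbf y^j=(1-\theta)\mathbf x^{j-1}+\theta\mathbf z^{j-1}$. Agent $i$ performs a walk from $y_i^j$ in the set
$$S_i^j=(1-\theta)x_i^{j-1}+\theta\mathcal X_i\subset\mathcal X_i$$
for the function
$$h_i(u)=\tilde f_i(u)+\tfrac{\lambda_j}2(\Pi\mathbf y^j)_i^\top(u-y_i^j)+\tfrac{\lambda_j}2\|u-y_i^j\|^2 .$$
It then sets $x_i^j=\hat u$ and $z_i^j=(u^\circ-(1-\theta)x_i^{j-1})/\theta\in\mathcal X_i$. The hypotheses of Lemma 4.7 hold by the choice of $\lambda_j$ and $\delta$.

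*Energy estimate.* Let $\Psi_j(\mathbf u)=\tilde F(\mathbf u)+\frac{\lambda_j}4|\Pi\mathbf u|^2$ and $G_j=\Psi_j(\mathbf x^j)-\tilde f^*$. Expanding the quadratic gives
$$\Psi_j(\mathbf u)+\tfrac{\lambda_j}4|\mathbf u-\mathbf y^j|^2\le\tfrac{\lambda_j}4|\Pi\mathbf y^j|^2+\frac1N\sum_ih_i(u_i)\le\Psi_j(\mathbf u)+\tfrac{\lambda_j}2|\mathbf u-\mathbf y^j|^2 .$$
Average (12) over the agents, with $\mathbf u=(1-\theta)\mathbf x^{j-1}+\theta\tilde x$. By convexity and $\Psi_j\le\Psi_{j-1}$,
$$G_j+\tfrac{\lambda_j}4|\mathbf x^j-\mathbf y^j|^2\le(1-\theta)G_{j-1}+\tfrac{\lambda_j\theta^2}2\big(|\mathbf z^{j-1}-\tilde x|^2-|\mathbf z^j-\tilde x|^2\big)+\lambda_j\varepsilon .$$
Divide by $\lambda_j=(1-\theta)\lambda_{j-1}$ and sum. Since $G_0\le2LR$ and $\lambda_0\ge m\lambda_m\ge L/(\theta^2R)$,
$$\frac{G_j}{\lambda_j}+\frac14\sum_{l\le j}|\mathbf x^l-\mathbf y^l|^2\le5\theta^2R^2.\tag{15}$$
By (3) and $2\kappa L/\lambda_j\le\theta R/2$, we also have $4G_j/\lambda_j\ge(|\Pi\mathbf x^j|-\theta R)^2-\theta^2R^2$. Consequently,
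$$|\Pi\mathbf x^j|\le6\theta R\quad(0\le j\le m),\qquad\sum_{j\le m}|\mathbf x^j-\mathbf y^j|^2\le21\theta^2R^2.\tag{16}$$

*Implementation.* By (16), every point of $S_i^j$ is within
$$2\theta R+12\sqrt N\theta R\le\sigma\rho$$
of every set $\mathcal X_l$. The same holds for $J\mathbf x^m$. By Lemma 4.1(i), $\Gamma$ maps all these points into $\mathcal X$.

Divide time into sweeps of $2\tau$ rounds. In the first half of a sweep, each agent with an unfinished walk receives its own $s$ rounds for one probe. While it evaluates $f_i$ at $\Gamma(u)$, with $\|u-o\|\le\delta$, all other agents take $\Gamma(o)$ as their estimate. In the second half, the resulting points $\hat u,u^\circ$ are relayed to everyone. In rounds without a probe, all estimates equal $\bar x$.

Thus every centre is known to all agents before it is used, every estimate lies in $\mathcal X$, and $\Delta(t)\le\delta$. Iteration $j$ ends when its longest walk ends. By Lemma 4.7 and (16), the total number of sweeps is at most
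$$2m+\frac{42N\theta^2R^2+4m\varepsilon}{\delta^2}\le2m+\frac{46}{49}m<3m .$$
The iteration therefore ends before round $k$, and from then on all agents use $\Gamma(J\mathbf x^m)$. By (15) and (16),
$$E(k)\le2\sigma LR+5\lambda_m\theta^2R^2+6\theta LR\le40\theta LR\max\Big\{\kappa,\sqrt{\frac ms}\Big\}.$$
Since $s\ge\tau/(2N)$, the theorem follows. ∎

## V. Case Studies

Both examples are analytical consequences of Section IV.

### A. Line Network

On a line of $N$ agents, let $\mathcal A$ consist of the first $\lceil N/3\rceil$ agents and let $i_0=N$. The delay is $\lfloor2N/3\rfloor$. By Corollary 4.1, a deterministic method that keeps its query points exactly synchronized has a worst-case leading constant of order at least $\sqrt N LR$. Algorithm 1 has leading constant at most $12LR$ for every $N$, and its disagreements have a finite sum over all rounds.

### B. Intermittent Communication

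Let $A(k)=J$ when $T$ divides $k$, and $A(k)=I$ otherwise. The delay, the flooding time and $\chi$ can all be taken equal to $T$. Fix $N$ and $R/\rho$, suppose that the interior ball is known, and allow $K\ge18$ exchanges with $T\ge\max\{K,N\}$. Theorems 4.2 and 4.3 give the following.

| Permitted disagreement | Best worst-case error at $k=KT$ |
|---|---|
| at most $R/(32K^{3/2})$ | at least $LR/(7\sqrt K)$ |
| a sufficiently large multiple of $R\ln K/K^{3/2}$ | $\mathcal O(LR\ln K/K)$ |

In the first regime, the $T$ local subgradients between two exchanges give no better order than $K$ steps of the centralized subgradient method, however large $T$ is. Enlarging the tolerance by a logarithmic factor nearly squares the relative accuracy.

## VI. Conclusion

For non-smooth problems with different constraint sets and a common interior point, increasing momentum combined with disagreement feedback improves the agreement rate from $k^{-1/2}$ to $k^{-3/2}$. It does so while keeping an optimal, network-independent leading term in the last-iterate error. In high dimension, when subgradients are evaluated at the estimates, no faster agreement is compatible with such a term.

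Two questions remain open. Theorem 4.3 locates the transition at $(\tau/k)^{3/2}$ only for fixed $N$, because the agents probe in turn, and its location when $N$ is comparable to $\tau$ is unknown. Also, Theorem 4.1 controls error and feasibility, but does not assert convergence to a single minimizer when there are several.

## Appendix

*Proof of Lemma 4.3*

A superscript $+$ denotes index $k+1$. Let $\hat{\mathbf z}=\mathbf z-\gamma\mathbf d$, so that $\mathbf e=\mathbf z^+-\hat{\mathbf z}$. The matrix $A(k)$ is non-expansive and fixes $y$, so $|\mathbf w^+-y|\le|\mathbf w+\gamma\mathbf d-y|$. Expanding the squares and using $2\gamma(1-\gamma)\ge\frac32\gamma$,
$$|\hat{\mathbf z}-y|^2+|\mathbf w^+-y|^2\le|\mathbf z-y|^2+|\mathbf w-y|^2-\tfrac32\gamma|\mathbf d|^2.\tag{17}$$

The projection inequality in Step 3, together with $J(\mathbf p-\mathbf q)=0$, gives
$$|\mathbf z^+-y|^2\le|\hat{\mathbf z}-y|^2-|\mathbf e|^2-2\alpha\langle\mathbf g,\mathbf z^+-y\rangle-2b\mu_k\langle\mathbf p-\mathbf q,\boldsymbol\zeta\rangle.\tag{18}$$
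Since $\mathbf z^+-\mathbf z=\mathbf e-\gamma\mathbf d$, Young's inequality yields
$$-2\alpha\langle\mathbf g,\mathbf z^+-y\rangle\le-2\alpha\langle\mathbf g,\mathbf z-y\rangle+\tfrac12|\mathbf e|^2+\tfrac\gamma2|\mathbf d|^2+3\alpha^2L^2.\tag{19}$$
By (5) and Young's inequality,
$$-2b\mu_k\langle\mathbf p-\mathbf q,\boldsymbol\zeta\rangle\le b\mu_k^2|\mathbf p|^2-b|\mathbf p^+|^2+\frac{b\mu_k^2}{4\chi}|\mathbf q|^2+b(1+4\chi)|\boldsymbol\zeta|^2.\tag{20}$$

Apply Lemma 4.2 to $\mathbf q^+=A(k)(\mu_k\mathbf q)+\boldsymbol\zeta$ and to $\mathbf w^+=A(k)\mathbf w+\gamma A(k)\mathbf d$. Using $\gamma\chi\le1/4$,
$$\frac b\chi|\mathbf q^+|_{k+1}^2\le\frac{b\mu_k^2}\chi|\mathbf q|_k^2-\frac{b\mu_k^2}{2\chi}|\mathbf q|^2+3b\chi|\boldsymbol\zeta|^2,\tag{21}$$
$$\gamma|\mathbf w^+|_{k+1}^2\le\gamma|\mathbf w|_k^2-\tfrac\gamma2|\Pi\mathbf w|^2+\tfrac3{16}\gamma|\mathbf d|^2.\tag{22}$$

Add (17)–(22). The coefficient of $|\boldsymbol\zeta|^2$ is at most $8b\chi\le\gamma/12$, and (6) gives $|\boldsymbol\zeta|^2\le3(|\Pi\mathbf w|^2+|\mathbf d|^2+|\mathbf e|^2)$. The resulting coefficients of $|\Pi\mathbf w|^2$, $|\mathbf d|^2$, $|\mathbf e|^2$ and $|\mathbf q|^2$ are at most
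$$-\frac\gamma4,\qquad-\frac{9\gamma}{16},\qquad-\frac12+\frac\gamma4,\qquad-\frac{b\mu_k^2}{4\chi},$$
respectively. As $\mu_k\ge1/2$ and $\gamma\le1/4$, these terms sum to at most $-D_k$. Finally, replacing $\gamma(k),b(k)$ by $\gamma(k+1),b(k+1)$ can only decrease the left-hand side. This proves (8). ∎
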